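# Memory Efficient Reinforcement Learning with Gaussian Processes: What a Reset Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free learner that uses a Gaussian process (GP) can be made sample efficient by freezing its value function, regressing on the resulting targets, and then erasing the GP. This paper determines how much memory such resets save. We consider learners that query a simulator in $K$ phases and, like a GP posterior, ignore the order of the data within a phase. For MDPs on $[0,1]^d$ that are smooth in the sense of the RBF kernel, the memory needed to learn $Q^*$ to accuracy $\epsilon$ is

$$\tilde\Theta\Big(\epsilon^{-\frac{2d}{(d+3)K}}\Big)\ \text{bits}.$$

The lower bound allows unlimited samples and computation, and the matching algorithm uses $\tilde O(\epsilon^{-2})$ samples. In particular, no small order-independent statistic of the data determines $Q^*$, and polylogarithmic memory takes $\Theta(\log\frac1\epsilon/\log\log\frac1\epsilon)$ phases. For linear MDPs the exponent is $2/K$.

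## 1. Introduction

In reinforcement learning (RL) with GPs, Grande et al. (2014) showed that a single GP trained on its own bootstrapped targets can converge exponentially slowly. Their remedy, DGPQ, holds the value function fixed while the GP collects data and wipes the GP whenever the value function changes. Between two resets the regression is an ordinary Bayesian one, and its result does not depend on the order of its training points.

Their negative result concerns one way of forming targets. It leaves open whether a better likelihood, or a better sufficient statistic, would make resets unnecessary. For evaluating a fixed policy this is the case, since a few sums over the data suffice (Bradtke & Barto, 1996). For control one can avoid resets by keeping every transition, but small memory is the point of being model-free. We therefore ask: *is there a small order-independent summary of experience from which $Q^*$ can be recovered, and if not, how does its size fall with the number of resets?*

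We answer both questions up to logarithmic factors. First, we prove that a learner with $K$ phases, that is, $K-1$ resets, needs $\tilde\Omega(\epsilon^{-2d/((d+3)K)})$ bits. The reason is that a Bellman backup can look up an entry of a table hidden in the transition density, and the maximum over actions lets such lookups be chained exactly.

Second, we give an algorithm that attains this bound for every $K$. In five dimensions, for example, the optimal memory is $\epsilon^{-5/4}$ with no reset, $\epsilon^{-5/8}$ with one, and $\epsilon^{-5/12}$ with two.

Third, we show that the exponent for linear MDPs is $2/K$. A learner that never resets, such as an exact Bayesian one, then needs essentially as many bits as it needs samples.

## 2. Background

We first fix the class of MDPs, the class of learners, and the facts about the kernel that we use.

### 2.1. Reinforcement Learning

An MDP has states $S=[0,1]^d$, a finite action set $A$, rewards in $[0,1]$ with mean $R(s,a)$, transition density $p(s'|s,a)$, and discount $0<\gamma<1$. Write $H=1/(1-\gamma)$ and $V_Q(s)=\max_aQ(s,a)$. The Bellman operator

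$$\mathcal TQ(s,a)=R(s,a)+\gamma\int p(s'|s,a)V_Q(s')\,ds'$$

is a $\gamma$-contraction in the supremum norm $\|\cdot\|$. Its fixed point is $Q^*$, and $V^*=V_{Q^*}$. To separate memory from exploration, we give the learner a simulator.

**Definition 1** A **$K$-phase learner with $M\ge1$ bits** has a memory in $\{0,1\}^M$ and free access to the phase number and a random string. Each phase has three steps.

1. As a function of its memory, the learner names a finite list of queries. A query is a pair $(s,a)$, possibly with a tag of the learner's choosing.
2. Each query is answered by an independent draw of $(r,s')$. The answered queries are presented one at a time, and each replaces the memory by a function of the old memory and that answered query.
3. The learner applies an arbitrary map to its memory.

The output $\hat Q$ is a function of the final memory. The learner is **order-invariant** if the memory at the end of each phase does not depend on the order of presentation. It is **$(\epsilon,\delta)$-accurate** on a class of MDPs if, on each of them, $\|\hat Q-Q^*\|\le\epsilon$ with probability at least $1-\delta$.

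Only the memory carried from one sample to the next is counted. A phase abstracts the interval between two resets of DGPQ, but it may compute any order-independent statistic. Selecting queries by GP variance is allowed, because the variance does not depend on the answers. The naïve GP learner changes its targets after every sample, so it has as many phases as samples.

### 2.2. Gaussian Processes

We use the RBF kernel with an unknown constant mean, $k(x,y)=1+\exp(-|x-y|^2/2\theta^2)$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $S$.

**Definition 2** A **kernel MDP** with bound $B\ge1$ satisfies $\|R(\cdot,a)\|_{\mathcal H}\le B$ and $\|p(s'|\cdot,a)\|_{\mathcal H}\le B$ for all $a$ and $s'$.

This is a standard condition under which a GP can represent Bellman backups (Yeh et al., 2023). It gives $p\le\sqrt2B$, but it imposes no smoothness in $s'$. Thus $Q^*$ is simple while the model need not be.

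Positive constants $c,C$ depend only on $d$ and $\theta$, and in Section 3 also on $\gamma$. The notation $\tilde O$ hides factors polynomial in $|A|$, $B$, $H$ and $\log\frac1{\epsilon\delta}$. We write $\ell=\log(1/\epsilon)$ and assume $1\le K\le\ell$.

Let $g(s)=\exp(-|s|^2/2\theta^2)$. The functions $g(s)s^\beta/(\theta^{|\beta|}\sqrt{\beta!})$ form an orthonormal basis for the RBF part of $\mathcal H$ (Steinwart et al., 2006). In particular, $g$ times any polynomial belongs to $\mathcal H$.

Let $\phi(s)$ be the vector of orthonormal tensor Legendre polynomials on $S$ of degree at most $m$ in each variable. Its entries are bounded by $(2m+1)^{d/2}$. The orthogonal projection $\Pi f=\phi^\top\int\phi f$ satisfies

$$\|f-\Pi f\|\le C2^{-m}\|f\|_{\mathcal H}.\tag{1}$$

Indeed, by Cauchy–Schwarz in the basis above, $f$ extends to an entire function bounded by $C\|f\|_{\mathcal H}$ on the polydisc of radius 8. Truncating its Taylor series therefore costs at most $C8^{-m}\|f\|_{\mathcal H}$ on $S$. The map $\Pi$ fixes the truncation and has norm at most $(2m+1)^{2d}$.

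### 2.3. Related Work

Strehl et al. (2006) define model-free learning by its space complexity, and their Delayed Q-learning is the ancestor of DGPQ. Least-squares and GP temporal difference methods (Bradtke & Barto, 1996; Engel et al., 2005) evaluate a policy without resets, whereas least-squares policy iteration (Lagoudakis & Parr, 2003) rereads its data for each new policy. Zanette & Wainwright (2022) obtain small memory with linear features by using frozen targets. Salgia & Chi (2024) bound the number of communication rounds for a family of federated Q-learning algorithms. None of these works bounds the memory of arbitrary learners as a function of the number of phases.

The closest results concern sketching. Li et al. (2023) show that $\tilde\Theta(\epsilon^{-2d/(d+3)})$ bits are necessary and sufficient to answer hinge-loss queries about a $d$-dimensional data set. The exponent comes from the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996), and it becomes 2 in high dimension (Li et al., 2021). Our exponent for $K=1$ is theirs. We also take two ideas from that line of work: harmonic analysis of the hinge for lower bounds, and exact moments on cells combined with sampling for upper bounds. Our contribution is the exact dependence on $K$ for the Bellman fixed point. It requires lookups that compose without error, and a sketch whose error is proportional to the current distance from $Q^*$.

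Trade-offs in which $K$ passes yield a $K$-th root are known for streaming linear programming (Chan & Chen, 2007; Assadi et al., 2019), where size is measured by the number of constraints. We use the pointer chasing problem of Nisan & Wigderson (1993) and the recentering idea of variance-reduced value iteration (Sidford et al., 2018).

## 3. Few Resets Require a Large Memory

We recall a communication problem, show how one backup performs one table lookup, and then assemble the hard MDP.

### 3.1. Pointer Chasing

Let $Z$ be a set of size $N$. Draw independently and uniformly a point $z_0\in Z$, tables $f_1,\dots,f_{K-1}:Z\to Z$, and a table $f_K:Z\to\{\pm1\}$. Put $z_j=f_j(z_{j-1})$. Alice holds the odd-numbered tables. Bob holds $z_0$ and the even-numbered tables. They exchange $K$ messages, the $j$-th being sent by the holder of $f_j$, and the receiver of the last message guesses $z_K$.

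The following bound is of a standard type (Nisan & Wigderson, 1993; Yehudayoff, 2020). We prove the version we need.

**Lemma 1** If each message has $L$ bits and the guess is correct with probability at least $0.6$, then $L+\log_2N\ge N/(50K^3)$.

**Proof** By averaging, we may fix the players' randomness. Let $m_j$ be the $j$-th message and $Y_j=(z_0,\dots,z_{j-1},m_1,\dots,m_j)$. Given $Y_j$, the message $m_{j+1}$ is a function of its sender's input, and $z_j$ is a function of the other player's input. By induction, the two inputs are conditionally independent given $Y_j$.

Let $\tau_j$ be the expected total variation distance from uniform of the law of $z_j$ given $Y_j$, so that $\tau_0=0$. Let $D_z\in[0,1]$ be the distance from uniform of the law of $f_{j+1}(z)$ given $(Y_j,m_{j+1})$. Since $z_j$ is independent of $(f_{j+1},m_{j+1})$ given $Y_j$,

$$\tau_{j+1}=\mathbb E D_{z_j}\le\tau_j+\frac1N\sum_z\mathbb ED_z .$$

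The entries of $f_{j+1}$ are independent. Their mutual informations with $(Y_j,m_{j+1})$ therefore sum to at most the entropy of that pair, which is at most $K(L+\log_2N)$. By the inequalities of Pinsker and Jensen, the last term above is at most $\sqrt{K(L+\log_2N)/2N}$.

The guess is independent of $z_K$ given $Y_K$, so it is correct with probability at most $\frac12+\tau_K$. Hence $0.1\le K\sqrt{K(L+\log_2N)/2N}$. ∎

### 3.2. Hiding a Table in a Density

For an integer $q\ge1$, let $Z=\{0,\frac1q,\dots,\frac{q-1}q\}^d$ and $N=q^d$. Define

$$P(u)=(1-|u|^2)(5+u_1),\qquad\psi(u)=(1-|u|^2)_+(5+u_1).$$

The factor $5+u_1$ breaks the radial symmetry, which removes the zeros of the Fourier transform on a cone.

**Lemma 2** Let $y(z)$, $z\in Z$, be i.i.d. with values in $[-1,1]$. There is a function $h:\mathbb R^d\to\mathbb R$, determined by $y$, such that

$$\int h(u)\psi(u-z)\,du=y(z)\quad\text{for every }z\in Z.\tag{2}$$

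For $\delta\le\frac12$, with probability at least $1-\delta$, $\|h\|\le Cq^{(d+3)/2}\sqrt{\log(q/\delta)}$.

**Proof** Let $\mu=d/2+1$. The Fourier transform of $(1-|u|^2)_+$ is $\pi^{-1}|\xi|^{-\mu}J_\mu(2\pi|\xi|)$, where $J_\mu$ is the Bessel function (Stein & Weiss, 1971, Ch. IV). Differentiating in $\xi_1$ gives

$$\Psi(\xi):=\int\psi(u)e^{2\pi i\xi\cdot u}du=\frac{1}{\pi|\xi|^{\mu}}\Big(5J_\mu(2\pi|\xi|)+i\frac{\xi_1}{|\xi|}J_{\mu+1}(2\pi|\xi|)\Big).$$

The functions $J_\mu$ and $J_{\mu+1}$ have no common positive zero, and $J_\mu(x)^2+J_{\mu+1}(x)^2\sim2/(\pi x)$ as $x\to\infty$. On $\Xi=\{q,\dots,2q-1\}^d$ we have $\xi_1/|\xi|\ge1/(2\sqrt d)$. Thus $|\Psi|\ge cq^{-(d+3)/2}$ on $\Xi$.

Set

$$W_z(u)=\frac1N\sum_{\xi\in\Xi}\frac{e^{2\pi i\xi\cdot(u-z)}}{\Psi(\xi)},\qquad h=\sum_zy(z)\operatorname{Re}W_z .$$

The set $\Xi$ contains each residue class modulo $q$ once. Orthogonality of characters gives $\int W_z(u)\psi(u-z')du=\mathbf 1[z=z']$, which proves (2). It also gives

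$$\sum_z|W_z(u)|^2=\frac1N\sum_{\xi\in\Xi}|\Psi(\xi)|^{-2}\le Cq^{d+3},\qquad\Big|\sum_zW_z(u)\Big|=\frac1{|\Psi(q,\dots,q)|}\le Cq^{(d+3)/2}.$$

The second estimate bounds $\mathbb Eh(u)$. The first bounds $h(u)-\mathbb Eh(u)$ through Hoeffding's inequality. Finally, $h$ has period 1 in each coordinate and Lipschitz constant at most $Cq^{d+1}q^{(d+3)/2}$. A union bound over a grid of spacing $q^{-d-1}$ in the unit cube completes the proof. ∎

### 3.3. Chaining the Lookups

The MDP has $2K+2$ actions $(j,0)$ and $(j,1)$, for $0\le j\le K$. We call $j$ the *layer* of the action. All rewards are Bernoulli. Define

$$\lambda=\frac1{8(K+1)},\quad t_j=(8j+4)\lambda,\quad x_j=(t_j,\tfrac12,\dots,\tfrac12),\quad u_j(s)=\frac{s-x_j}\lambda .$$

Layer $j$ will be optimal on the box $X_j=\{s:u_j(s)\in[-3,3]^d\}\subset S$.

*Base actions.* Action $(j,0)$ moves to a uniformly random state and has mean reward

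$$R_j(s)=\tfrac12-c_0\,g(s)(s_1-t_j)^2 .$$

The constant $c_0$ is chosen so that the subtracted term has supremum and $\mathcal H$-norm at most $\frac14$. With $g_0=\min_Sg$, we have

$$R_j-R_i\ge16c_0g_0\lambda^2\quad\text{on }X_j,\text{ for all }i\ne j.\tag{3}$$

*The first pointer.* Let $c_1<1$ be a small constant and $\alpha_0=c_1\lambda^5$. Action $(0,1)$ moves to a uniformly random state and has mean reward $R_0(s)+\alpha_0g(s)P(u_0(s)-z_0)$.

*The tables.* For multi-indices $|\beta|\le3$, define $y_{j\beta}(z)$ by the polynomial identities

$$\sum_\beta y_{j\beta}(z)u^\beta=\begin{cases}P(u-f_j(z)),&1\le j<K,\\ f_K(z),&j=K.\end{cases}\tag{4}$$

For fixed $j$ and $\beta$, these numbers are i.i.d. over $z$ and bounded by $C$. After rescaling, Lemma 2 gives functions $h_{j\beta}$ satisfying (2) for $y_{j\beta}$. With probability at least $0.95$, all of them satisfy

$$\|h_{j\beta}\|\le C\Gamma,\qquad\Gamma=q^{(d+3)/2}\sqrt{\log(2qK)} .$$

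In that case we call the tables *good*.

Define a signed density $\nu_{j\beta}$ supported on $X_{j-1}$ as follows. Where $u_{j-1}(s')\in[-2,2]^d$, it equals $h_{j\beta}(u_{j-1}(s'))/g(s')$. On the rest of $X_{j-1}$, it equals the constant that makes $\int\nu_{j\beta}=0$. For good tables, $\|\nu_{j\beta}\|\le C\Gamma$. With $\kappa=c_1\lambda^5/\Gamma$, action $(j,1)$ for $j\ge1$ has

$$p(s'|s,(j,1))=1+\kappa g(s)\sum_\beta u_j(s)^\beta\nu_{j\beta}(s'),$$

$$R(s,(j,1))=R_j(s)-\gamma\kappa g(s)\sum_\beta u_j(s)^\beta\int\nu_{j\beta}R_{j-1}.$$

The actions of layer $j\ge1$ depend only on $f_j$, and those of layer 0 only on $z_0$.

**Lemma 3** If $c_1$ is small enough and the tables are good, this is a kernel MDP with $B=2$, and

$$Q^*(s,(K,1))-Q^*(s,(K,0))=\alpha_K\,g(s)\,z_K,\qquad\text{where }\alpha_j=(\gamma\kappa\lambda^d)^j\alpha_0 .$$

**Proof** Each function $g\,u_j^\beta$ has supremum and $\mathcal H$-norm at most $C\lambda^{-3}$. So the reward and density of $(j,1)$ differ from those of $(j,0)$ by at most $Cc_1\lambda^2$ in both norms. For small $c_1$, the densities are positive, the mean rewards lie in $[0,1]$, and all norms are at most 2. The densities integrate to 1 because $\int\nu_{j\beta}=0$.

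Let $\Delta_j=Q^*(\cdot,(j,1))-Q^*(\cdot,(j,0))$. Then $\Delta_0=\alpha_0gP(u_0-z_0)$, and for $j\ge1$,

$$\Delta_j=\gamma\kappa g\sum_\beta u_j^\beta\int\nu_{j\beta}\,(V^*-R_{j-1}).\tag{5}$$

Since $0\le V^*\le H$, a small $c_1$ ensures $\|\Delta_j\|\le8c_0g_0\lambda^2$ for all $j$. Also $Q^*(\cdot,(j,0))=R_j+\gamma\int V^*$. By (3), the best action on $X_j$ belongs to layer $j$, so

$$V^*=R_j+\gamma\int V^*+(\Delta_j)_+\quad\text{on }X_j.\tag{6}$$

Suppose that $\Delta_{j-1}=\alpha_{j-1}gP(u_{j-1}-z_{j-1})$. The linear factor of this polynomial is positive on $X_{j-1}$, so there

$$(\Delta_{j-1})_+=\alpha_{j-1}\,g\,\psi(u_{j-1}-z_{j-1}).$$

The support of $\psi(\cdot-z_{j-1})$ lies in $[-2,2]^d$. Using (6), $\int\nu_{j\beta}=0$, and (2), we obtain

$$\int\nu_{j\beta}(V^*-R_{j-1})=\alpha_{j-1}\lambda^d\int h_{j\beta}(u)\psi(u-z_{j-1})\,du=\alpha_{j-1}\lambda^dy_{j\beta}(z_{j-1}).$$

By (4) and (5), $\Delta_j=\alpha_jgP(u_j-z_j)$ if $j<K$, and $\Delta_j=\alpha_Kgz_K$ if $j=K$. The claim follows by induction. ∎

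The chain works because $x\mapsto x_+$ is positively homogeneous. A pointer is read equally well however faint it has become, so every lookup costs the same factor.

**Theorem 1** Fix $d$, $\theta$ and $\gamma$. Let $\epsilon$ be small enough and $1\le K\le\ell$. Every order-invariant $K$-phase learner that is $(\epsilon,\frac13)$-accurate on kernel MDPs with $B=2$ and $2K+2$ actions has

$$M\ge\ell^{-C}\,\epsilon^{-\frac{2d}{(d+3)K}},$$

whatever its number of samples.

**Proof** Since $\lambda\ge1/(16\ell)$, we have $g_0\alpha_K/3\ge(c\,\ell^{-d-10}/\Gamma)^K$. Take

$$q=\Big\lfloor\big(c'\ell^{-d-11}\epsilon^{-1/K}\big)^{2/(d+3)}\Big\rfloor$$

with $c'$ small. If $q=0$, the theorem follows from $M\ge1$. Otherwise $\log(2qK)\le3\ell$, and so $g_0\alpha_K\ge3\epsilon$. By Lemma 3, when the tables are good, an $\epsilon$-accurate estimate of $Q^*$ reveals $z_K$.

Alice and Bob simulate the learner, sharing its random string. At the start of phase $j$, the holder of $f_j$ knows the memory. That player computes the query list, answers the queries in his or her own layers, and presents them to the learner. The player then sends the current memory together with the memory at the start of the phase. The other player recomputes the list, presents the remaining queries, and ends the phase. If $j<K$, this player holds $f_{j+1}$, so the simulation can continue. A player whose tables violate the bound on $h_{j\beta}$ answers arbitrarily.

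By order-invariance, the simulated output has the correct distribution when the tables are good. The protocol therefore finds $z_K$ with probability at least $\frac23-0.05>0.6$, using messages of $2M$ bits. Lemma 1 gives $2M+\log_2N\ge q^d/(50K^3)$. Since $\log_2N\le C\ell$, $K\le\ell$ and $M\ge1$, the theorem follows. ∎

The proof needs only that the learner remains accurate when each phase is sorted by action in a prescribed way. With $K=1$, it thus covers every learner whose *output* is a symmetric function of the data, however its memory is encoded. This includes exact Bayesian inference with any prior and any likelihood that treats the samples as conditionally independent.

## 4. Trading Resets for Memory

Our algorithms enter a phase with an estimate $Q_0$ satisfying $\|Q_0-Q^*\|\le E$. They leave it with error at most $\rho E$, where

$$\rho=(\epsilon/H)^{1/K}.$$

The first phase has $Q_0=0$ and $E=H$. Thus $\epsilon\le\rho E\le E\le H$ in every phase, and the final error is at most $\epsilon$.

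Value functions are linear combinations of known features. Let $\mathcal Q$ be the finite set of those with supremum norm at most $5H$ and coefficients in $\eta\mathbb Z$, where $\eta$ is a precision parameter. Every real number is rounded to $\eta\mathbb Z$ before it is stored or added to a sum. Sums are then exact and independent of order.

**Lemma 4** Let $Q_0\in\mathcal Q$ and $\|Q_0-Q^*\|\le E$. Suppose that for every $Q\in\mathcal Q$ with $\|Q-Q_0\|\le3E$, the memory determines a function $\hat{\mathcal T}Q$ with coefficients in $\eta\mathbb Z$ such that

$$\|\hat{\mathcal T}Q-\mathcal TQ\|\le\frac{\rho E}{2H}.\tag{7}$$

Then $\lceil H\log(2/\rho)\rceil$ iterations of $\hat{\mathcal T}$ from $Q_0$ give an element of $\mathcal Q$ within $\rho E$ of $Q^*$.

**Proof** By induction, the $i$-th iterate is within $\gamma^iE+\rho E/2\le2E$ of $Q^*$. It therefore lies in $\mathcal Q$ and within $3E$ of $Q_0$, so (7) applies again. Finally, $\gamma^i\le e^{-i/H}$. ∎

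If (7) fails and an iterate leaves $\mathcal Q$, the learner simply keeps $Q_0$.

### 4.1. Frozen Targets and a Small Buffer

We begin with the simplest scheme, which adds a small buffer to the frozen-target regression of DGPQ. Call an MDP *linear of dimension $D$* if $\mathcal TQ$ lies in the span of $D$ known bounded features for every bounded $Q$. This includes the linear MDPs of Jin et al. (2020). In this subsection, $\tilde O$ also hides polynomial factors in $D$.

**Theorem 2** Linear MDPs admit an $(\epsilon,\delta)$-accurate order-invariant $K$-phase learner with $\tilde O(\epsilon^{-2/K})$ bits and $\tilde O(\epsilon^{-2})$ samples. For each fixed $K$, the exponent $2/K$ cannot be lowered.

**Proof** We may assume that the feature vectors span $\mathbb R^D$. Choose $D$ state-action pairs whose feature determinant is at least half the supremum in absolute value, and use their feature vectors as a basis. By Cramer's rule, all features then lie in $[-2,2]$. The coefficients of a function are now its values at the chosen pairs, so $\log|\mathcal Q|=\tilde O(1)$ when $\log(1/\eta)=\tilde O(1)$.

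Query each chosen pair $n$ times and tag $n'\le n$ of these queries. Keep the sum of the frozen targets $r_i+\gamma V_{Q_0}(s_i')$. For tagged queries, also keep the features of $(s_i',b)$ for all $b\in A$, in a sorted buffer. Estimate $\mathcal TQ$ at the pair by

$$\frac1n\sum_{i\le n}\big(r_i+\gamma V_{Q_0}(s_i')\big)+\frac\gamma{n'}\sum_{i\le n'}(V_Q-V_{Q_0})(s_i').$$

When $\|Q-Q_0\|\le3E$, the terms of the second sum are bounded by $3E$. Hoeffding's inequality and a union bound over $\mathcal Q$ give error $\tilde O(n^{-1/2}+E/\sqrt{n'}+\eta)$ with probability $1-\delta/K$. Thus (7) holds with $n=\tilde O(\epsilon^{-2})$, $n'=\tilde O(\rho^{-2})$, and $\eta$ polynomially small. Lemma 4 gives the upper bound.

The MDPs of Section 3.3 are linear, with features $1$ and $g(s)s^\beta$, $|\beta|\le3$, for each action. Their dimension depends only on $d$ and $K$. Any exponent below $2/K$ is below $2d/((d+3)K)$ for some fixed $d$, so the proof of Theorem 1 rules it out. ∎

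### 4.2. Sketched Q-learning for Kernel MDPs

For kernel MDPs we can do better. Represent $Q(\cdot,a)$ as $w_a^\top\phi$. On a region where one action is greedy, $V_Q$ is linear in the coefficients, so a moment matrix computes its contribution to the backup for every such $Q$. The buffer is needed only where the greedy action changes.

A fixed grid is not enough after the first phase. The variation of $Q$ over a grid cube does not shrink with $E$. We therefore also cut along level sets of the current action gaps, at a spacing proportional to $E$.

**Definition 3** Given $Q_0$, $E$ and an integer $q\ge1$, two states lie in the same **cell** if each of the following polynomials has the same sign, in $\{-,0,+\}$, at both:

$$s_i-\frac jq\quad(1\le i\le d,\ 0\le j\le q),\qquad Q_0(s,b)-Q_0(s,b')-\frac{jE}q\quad(b,b'\in A,\ |j|\le6q).$$

Here $j$ ranges over integers. Write $c(s)$ for the cell of $s$, and fix a point $x_c$ in each cell $c$, depending only on $(Q_0,E,q)$.

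For a candidate $Q$, let $b_Q(c)$ be its first greedy action at $x_c$. Define the **residual**

$$e_Q(s)=V_Q(s)-Q\big(s,b_Q(c(s))\big)\ge0 .$$

Algorithm 1 keeps a reward vector $F_a$, moment matrices $G_{a,c}$, and a buffer. The coefficient vector of $\hat{\mathcal T}Q(\cdot,a)$ is the rounding of

$$\frac1nF_a+\frac\gamma n\sum_cG_{a,c}\,w_{b_Q(c)}+\frac\gamma{q^d}\sum_{\text{tagged }i\text{ with action }a}\phi(s_i)\,e_Q(s_i').\tag{8}$$

The residual $e_Q(s_i')$ can be computed from $\phi(s_i')$ and $c(s_i')$.

**Algorithm 1** Sketched Q-learning

```
 1: Input: phases K, batch size n, resolution q, degree m, precision η
 2: Q0 = 0,  E = H
 3: for each of the K phases do
 4:     form the cells of (Q0, E, q); set all F_a and G_{a,c} to zero
 5:     for each action, query n uniform random states and tag q^d of them
 6:     for each answer (s, a, r, s'), in any order, do
 7:         F_a += φ(s) r;   G_{a,c(s')} += φ(s) φ(s')ᵀ
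 8:         if tagged, insert (a, φ(s), φ(s'), c(s')) in a sorted buffer
 9:     iterate Eq. (8) from Q0 as in Lemma 4; call the result Q0
10:     E = ρE;  erase the sums and the buffer
11: Output: Q0
```

## 5. The Memory Complexity of Sketched Q-learning

Lemma 5 shows that the extra cuts leave the number of cells at $\tilde O(q^d)$. Lemma 6 shows that the residual is both small and rarely nonzero. Lemma 7 converts this into an error bound for (8), and the theorem then follows from Lemma 4.

Throughout, $\eta=(\epsilon/2BH)^{C_1}$ for a large constant $C_1$, and $m=\lceil\log_2(1/\eta)\rceil$. By orthonormality, the coefficients of elements of $\mathcal Q$ are at most $5H$ in absolute value. Hence $\log|\mathcal Q|=\tilde O(1)$.

We use two published facts about polynomials of total degree at most $\Lambda\ge1$ on $\mathbb R^d$.

**(F1)** Any $J\ge d$ of them realize at most $(C\Lambda J)^d$ sign vectors in $\{-,0,+\}^J$ (Warren, 1968; Pollack & Roy, 1993).

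**(F2)** For a nonzero one and $r\le\sqrt d$, the points of $S$ within distance $r$ of its zeros in $S$ have volume at most $C\Lambda^dr$ (Wongkew, 1993).

**Lemma 5** There are $\tilde O(q^d)$ cells.

**Proof** Definition 3 uses at most $C|A|^2q$ polynomials, each of degree at most $dm$. Apply (F1). ∎

**Lemma 6** Let $Q\in\mathcal Q$ and $\|Q-Q_0\|\le3E$. Then $e_Q\le13dm^2E/q$ everywhere, and the set $\{e_Q>0\}$ has volume $\tilde O(1/q)$.

**Proof** Fix $s$ in a cell $c$, and let $b$ be greedy for $Q$ at $s$. Put

$$f=Q(\cdot,b)-Q(\cdot,b_Q(c)),\qquad f_0=Q_0(\cdot,b)-Q_0(\cdot,b_Q(c)).$$

Then $e_Q(s)=f(s)\ge0\ge f(x_c)$ and $\|f-f_0\|\le6E$. In particular, $f_0(s)\ge-6E$ and $f_0(x_c)\le6E$.

We claim that $f_0(s)-f_0(x_c)\le E/q$. Otherwise the interval $[f_0(x_c),f_0(s)]$ has length greater than $E/q$ and meets $[-6E,6E]$. It then contains a point $jE/q$ with $|j|\le6q$. So $f_0-jE/q$ has different signs at $s$ and $x_c$, contrary to Definition 3.

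The points $s$ and $x_c$ differ by at most $1/q$ in each coordinate. By Markov's inequality for polynomials, each partial derivative of $f-f_0$ is at most $2m^2\cdot6E$ in absolute value on $S$. Therefore

$$e_Q(s)\le f(s)-f(x_c)\le\frac Eq+\frac{12dm^2E}q .$$

If $e_Q(s)>0$, then $f$ is a nonzero polynomial that vanishes somewhere on the segment from $s$ to $x_c$. This segment has length at most $\sqrt d/q$. There are at most $|A|^2$ choices of $f$, so (F2) gives the volume bound. ∎

**Lemma 7** Condition on $Q_0$, and let $n\ge q^d$. With probability at least $1-\delta/K$, every $Q\in\mathcal Q$ with $\|Q-Q_0\|\le3E$ satisfies

$$\|\hat{\mathcal T}Q-\mathcal TQ\|\le\frac{\epsilon}{6H}+\tilde O\big(n^{-1/2}\big)+\tilde O\big(E\,q^{-(d+3)/2}\big).$$

**Proof** Fix $Q$ and $a$, and first ignore rounding. The first two terms of (8) together are the average of the $n$ i.i.d. vectors

$$\phi(s_i)\big[r_i+\gamma V_Q(s_i')-\gamma e_Q(s_i')\big].$$

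The third term is the average of $q^d$ i.i.d. vectors $\gamma\phi(s_i)e_Q(s_i')$. Since $s_i$ is uniform, the expectation of (8) is $\int\phi\,\mathcal TQ(\cdot,a)$. This is the coefficient vector of $\Pi\mathcal TQ(\cdot,a)$.

The vectors in the first average have entries of size $\tilde O(1)$. By Hoeffding's inequality, that average deviates from its mean by $\tilde O(n^{-1/2})$.

By Lemma 6, the vectors in the second average have entries of size $\tilde O(E/q)$. They are nonzero with probability $\tilde O(1/q)$, because $s_i'$ has density at most $\sqrt2B$. Each entry thus has variance $\tilde O(E^2/q^3)$. By Bernstein's inequality, the second average deviates from its mean by

$$\tilde O\Big(\sqrt{\frac{E^2}{q^{d+3}}}+\frac E{q^{d+1}}\Big)=\tilde O\big(Eq^{-(d+3)/2}\big).$$

A union bound over coordinates, actions and $\mathcal Q$ costs a factor $\tilde O(1)$. So does passing from coefficients to the supremum norm.

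It remains to bound the deterministic errors. Applying (1) to $R(\cdot,a)$ and to each $p(s'|\cdot,a)$ gives $\|\Pi\mathcal TQ-\mathcal TQ\|\le CBH\eta$. Rounding contributes at most $Cm^CH\eta$. For large $C_1$, these sum to at most $\epsilon/(6H)$. ∎

**Theorem 3** For every $1\le K\le\ell$, there are parameters for which Algorithm 1 is an order-invariant $K$-phase learner that is $(\epsilon,\delta)$-accurate on kernel MDPs. It uses $\tilde O(\epsilon^{-2})$ samples and

$$M=\tilde O\Big(\epsilon^{-\frac{2d}{(d+3)K}}\Big)\ \text{bits}.$$

**Proof** Choose $q=\tilde O(\rho^{-2/(d+3)})$ so that the last term in Lemma 7 is at most $\rho E/(6H)$. Then $q^d=\tilde O(\epsilon^{-2})$, so we can choose $n=\tilde O(\epsilon^{-2})$ with $n\ge q^d$ and with the middle term at most $\epsilon/(6H)$. Since $\epsilon\le\rho E$, condition (7) holds. Lemma 4 and a union bound over the phases give the accuracy.

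The memory holds $Q_0$, one vector per action, one matrix per action and cell, and $|A|q^d$ buffer entries. Each item takes $\tilde O(1)$ bits. By Lemma 5, the total is $\tilde O(q^d)=\tilde O(\rho^{-2d/(d+3)})$, which is the stated bound. Exact sums and a sorted buffer do not depend on the order of the data. ∎

**Corollary 1** Fix $d$, $\theta$, $\gamma$, $B\ge2$ and $\delta\le\frac13$. For an accurate order-invariant learner to have memory polynomial in $|A|$ and $\ell$, it is necessary and sufficient that it be allowed on the order of $\ell/\log\ell$ phases.

**Proof** If $K=\lceil\ell/\log\ell\rceil$, then $\epsilon^{-1/K}\le\ell$, and Theorem 3 applies. Conversely, let $K\le\ell$. The MDPs in Theorem 1 have at most $2\ell+2$ actions, so the assumed memory bound forces $\epsilon^{-1/K}\le\ell^{O(1)}$. Hence $K=\Omega(\ell/\log\ell)$. ∎

With a single action the residual vanishes, and Algorithm 1 succeeds with $K=q=1$ and $\tilde O(1)$ bits. The need for resets therefore comes entirely from the maximum over actions.

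## 6. Conclusions

Grande et al. (2014) introduced resets to repair one slow update rule. Section 3 shows that no order-independent statistic of polylogarithmic size can take their place. Sections 4 and 5 show that the lower bound is the true cost: up to logarithmic factors, $K$ phases reduce the required memory to its $K$-th root.

The results assume a simulator and batches whose sizes are fixed at the start of each phase. They do not cover trajectory data or resets triggered by the incoming labels, both of which DGPQ uses. The lower bound also uses $2K+2$ actions, and we do not know whether a fixed number of actions suffices for all $K$.
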